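\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Edge Agreement of Second-order Multi-agent System under Relative Quantization Errors: the Worst-case Exponent $3/2$ for Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work determines how accurately relative positions and velocities must be quantized in the standard second-order consensus protocol, with given edge weights and two common gains, on a directed graph of $N$ agents with a spanning tree. We first bound the gain of the directed edge Laplacian from measurement errors to edge states by $O(N^{3/2})$, whatever the weights. It follows that arbitrary time-varying relative errors of size $N^{-3/2}/5$ on all edges are tolerated, once the damping exceeds a threshold that depends on the graph. Hence $O(N^{3/2})$ quantization levels give exponential edge agreement from every initial state, with each edge zooming on its own. Earlier conditions can require exponentially many levels. The exponent is optimal for this protocol. For large $N$ there are weighted digraphs on which no gains tolerate all errors of relative size $O(N^{-3/2})$ in the energy norm, or $O(N^{-3/2}\ln N)$ pointwise. The sufficient accuracy extends, up to a constant factor, to all stabilizable linear agents with relative state feedback.
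\end{abstract}
\end{frontmatter}

\section{Introduction}

The coordination of a multi-agent system depends both on the network topology and on the quality of the information carried by its edges. With exact relative measurements, double integrators agree on any digraph with a spanning tree, provided that the damping is large enough \cite{yu}. Digital devices deliver only finitely many values, and it is natural to ask how the required precision depends on the network.

Two cases are well understood. For first-order agents, a relative error bounded by a constant smaller than one only changes the positive edge weights, and agreement survives on any digraph with a spanning tree \cite{moreau}. For second-order agents on undirected graphs, energy functions give agreement under logarithmic quantizers \cite{liu,guo}. Neither argument covers second-order agents on digraphs, where quantization can cause oscillations \cite{liu}. Working in the edge agreement framework of \cite{zelazo}, Zeng, Wang and Zheng \cite{zengstatic} obtained a sufficient accuracy for logarithmic quantizers on digraphs. Zeng, Wang, Zheng and Zhao \cite{zeng} then showed that finitely many levels suffice, by applying the zooming strategy of \cite{liberzon} with one zooming variable shared by the whole network. Both conditions involve the solution of a Lyapunov equation. They depend on the weights, and they can be exponential in the number of agents even for unit weights (Section~\ref{sec:example}).

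A relative quantization error is a sector-bounded uncertainty \cite{fu}, so the question is also one of robustness. Margins for uncertain edges are known for undirected graphs \cite{burger,lichen} and for one uncertain weight in a digraph \cite{mukherjee}. Conditions in terms of phases and asymmetry of the weights appear in \cite{kastendiek}. The failure of fixed gains on growing digraphs is studied in \cite{tegling}; here the gains may be tuned to the graph. To our knowledge, neither a weight-independent margin for second-order agents on general digraphs nor the worst-case order of that margin was known. A different line of work transmits coded innovations of the agents' states and needs only a few bits \cite{lifu,qiu}. It requires encoders and decoders that track those states, and our lower bounds do not concern it.

In this paper, we determine the exponent of the required precision for the protocol of \cite{zeng,zengstatic}. There are three contributions. Firstly, we bound the gain of the directed edge Laplacian in terms of the number $N$ of agents alone (Theorem~\ref{thm:gain}). Secondly, we deduce that relative accuracy $N^{-3/2}/5$ suffices under large damping on every digraph with a spanning tree (Theorem~\ref{thm:main}). We realize this accuracy with $O(N^{3/2})$ levels and no shared zooming variable (Theorem~\ref{thm:zoom}), and we extend the accuracy bound to stabilizable linear agents (Theorem~\ref{thm:linear}). Thirdly, we show that the exponent $3/2$ is optimal for worst-case weights and errors, whatever the two gains (Theorem~\ref{thm:sharp}). The bounds match up to a constant for errors measured in energy, and up to a factor $\ln N$ for errors measured pointwise.

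The proof of the gain bound draws on two ideas from Markov chains. One is the comparison of a nonreversible chain with its symmetrized electrical network \cite{doyle}. The other is the martingale argument by which Aldous and Shepp \cite{aldous} showed that a chain with few states cannot have a nearly deterministic hitting time. A static precedent for weight-independent estimates is the perturbation bound of O'Cinneide \cite{ocinneide}.

Section~2 fixes the notation and the error models. Section~3 contains the results and their proofs. Section~4 compares them with the earlier conditions on an example, and Section~5 concludes.

\section{Basic Notions and Preliminary Results}

\subsection{Graph and Matrix}

We write $|\cdot|$ for the Euclidean norm, $\|y\|_t$ for the norm of a signal in $L^2[0,t]$, and $\rho(\cdot)$ for the spectral radius. Inequalities between vectors or matrices are entrywise.

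Let $\G$ be a digraph with $N\ge2$ nodes and $L$ edges. An edge $e_k=(j,i)$ has weight $w_k=a_{ij}>0$ and means that agent $i$ measures agent $j$. We put $a_{ij}=0$ if there is no such edge. Column $k$ of the incidence matrix $E$ has $+1$ in row $j$ and $-1$ in row $i$. Column $k$ of the weighted in-incidence matrix $E_\odot^w$ has the single nonzero entry $-w_k$ in row $i$. The graph Laplacian and the edge Laplacian are
\[
L_\G=E_\odot^wE^T,\qquad L_e=E^TE_\odot^w .
\]
The graph is \emph{quasi-strongly connected} if it has a directed spanning tree. The range of $E^T$ is the \emph{cut space}. It contains the range of $L_e$, and the restriction of $L_e$ to it is the essential edge Laplacian.

\begin{lemma}[\cite{zengstatic}]\label{lem:cut}
If $\G$ is quasi-strongly connected, then the restriction of $L_e$ to the cut space has as its eigenvalues the $N-1$ nonzero eigenvalues of $L_\G$, and these have positive real parts.
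\end{lemma}

We also use two facts about a connected undirected network on $N$ nodes with conductances $g_{ij}$ and effective resistances $r_{ij}$ \cite{lyons}. They are Dirichlet's principle, valid for all $u\in\mathbb C^N$, and Foster's theorem:
\begin{equation}\label{eq:electric}
|u_a-u_b|^2\le r_{ab}\sum_{\{i,j\}}g_{ij}|u_i-u_j|^2,
\qquad \sum_{\{i,j\}}g_{ij}r_{ij}=N-1 .
\end{equation}

\subsection{Multi-agent System with Relative Quantization Errors}

The agents obey $\dot x_i=v_i$, $\dot v_i=u_i$. We take them to be scalar, since coordinates that are quantized separately decouple. Let $x_e=E^Tx$ and $v_e=E^Tv$ be the edge states, and let $\hat x_e,\hat v_e$ be their quantized readings. The protocol is
\begin{equation}\label{eq:protocol}
u_i=\sum_{k:\,e_k=(j,i)}w_k\bigl(\alpha\,\hat x_{e,k}+\beta\,\hat v_{e,k}\bigr),\qquad \alpha,\beta>0,
\end{equation}
and it leads to the edge dynamics
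\begin{equation}\label{eq:edge}
\dot x_e=v_e,\qquad \dot v_e=-L_e(\alpha\hat x_e+\beta\hat v_e).
\end{equation}
Solutions are locally absolutely continuous on $[0,\infty)$. \emph{Edge agreement} means that $x_e(t)\to0$ and $v_e(t)\to0$.

\begin{lemma}[\cite{yu}]\label{lem:yu}
Let $\G$ be quasi-strongly connected and let the readings be exact. Then all solutions reach edge agreement if and only if $\beta^2/\alpha>(\im\lambda)^2/(|\lambda|^2\re\lambda)$ for every nonzero eigenvalue $\lambda$ of $L_\G$.
\end{lemma}

A \emph{channel} is a component $y$ of $x_e$ or $v_e$, with its reading $\hat y$. A solution has \emph{pointwise accuracy} $\delta$ if, for some $C\ge0$ and $\nu>0$, every channel satisfies
\begin{equation}\label{eq:P}
|\hat y(t)-y(t)|\le\delta|y(t)|+Ce^{-\nu t}\quad\text{for almost all }t. \tag{P}
\end{equation}
It has \emph{energy accuracy} $\delta$ if, for some $C\ge0$, every channel satisfies
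\begin{equation}\label{eq:E}
\|\hat y-y\|_t\le\delta\|y\|_t+C\quad\text{for all }t. \tag{E}
\end{equation}
Condition \eqref{eq:P} covers logarithmic quantizers and the zoomed uniform quantizers introduced below. It implies \eqref{eq:E}, which also covers dynamic sensor errors of gain at most $\delta$.

Let $\delta_P(\G)$ be the supremum of the $\delta$ for which some gains $\alpha,\beta>0$ make every solution satisfying \eqref{eq:P} reach edge agreement. Define $\delta_E(\G)$ in the same way with \eqref{eq:E}. Then $\delta_E(\G)\le\delta_P(\G)$.

A change of the unit of time replaces $(\alpha,\beta)$ by $(c^2\alpha,c\beta)$ for some $c>0$, and it preserves \eqref{eq:P} and \eqref{eq:E}. Therefore the gains matter only through the damping parameter
\[
\kappa=\beta^2/\alpha .
\]
The choice $\alpha=\sigma^2$, $\beta=\sigma^3$ of \cite{zeng} corresponds to $\kappa=\sigma^4$.

\section{Quantized Edge Agreement under Directed Graph}

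\subsection{Gain of the Directed Edge Laplacian}

Let $\G$ be quasi-strongly connected. Measurement errors act on the edge states through the transfer matrix
\begin{equation}\label{eq:Phi}
\Phi(z)=(zI+L_e)^{-1}L_e=E^T(zI+L_\G)^{-1}E_\odot^w ,
\end{equation}
which is stable by Lemma~\ref{lem:cut}. Define a nonnegative $L\times L$ matrix $\K$ and the \emph{edge gain} $\gamma(\G)$ by
\[
\K_{kk'}=\sup_{\omega>0}|\Phi_{kk'}(\ii\omega)|,\qquad \gamma(\G)=\rho(\K).
\]
The entries of $\K$ can be exponentially large in $N$ even for unit weights, but we will see that its spectral radius cannot. The first step limits how sharply a network can resonate.

\begin{lemma}\label{lem:clock}
Let $X_t$ be a finite irreducible continuous-time Markov chain, and let $\tau$ be the hitting time of a nonempty set whose complement has $n$ states. For every initial state and every $\omega>0$,
\[
\mathbb P(\omega\tau>\pi)\le(n+1)\,\Ex(1-\cos\omega\tau).
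\]
\end{lemma}

\begin{proof}
Put $h(l)=\Ex_l\,e^{-\ii\omega\tau}$ and $t_0=\pi/\omega$. By the Markov property,
\[
Z_t=\Ex\bigl[e^{-\ii\omega\tau}\mid X_s,\ s\le t\bigr]=e^{-\ii\omega(t\wedge\tau)}h(X_{t\wedge\tau}),
\]
and this is a bounded martingale. On the event $\tau>t_0$ we have $Z_{t_0}=-h(X_{t_0})$. On this event, erase the loops of the path followed during $[0,t_0]$. This leaves distinct states $X_0=l_0,\dots,l_q=X_{t_0}$ with $q\le n-1$, and the chain has made each jump $l_{j-1}\to l_j$. At that jump, $Z$ jumps by an amount of modulus $|h(l_j)-h(l_{j-1})|$. The identity
\[
2=(1-Z_0)+\sum_{j=1}^q\bigl(h(l_{j-1})-h(l_j)\bigr)+(1-Z_{t_0})
\]
has at most $n+1$ terms on the right. By the Cauchy--Schwarz inequality,
\[
4\cdot\mathbf 1_{\{\tau>t_0\}}\le(n+1)\Bigl(|1-Z_0|^2+\sum_{0<t\le t_0}|Z_t-Z_{t-}|^2+|1-Z_{t_0}|^2\Bigr).
\]
Martingale increments are orthogonal, so the first two terms in the bracket have total expectation at most $\Ex|1-Z_{t_0}|^2$. Finally,
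$\Ex|1-Z_{t_0}|^2\le\Ex|1-e^{-\ii\omega\tau}|^2=2\,\Ex(1-\cos\omega\tau)$.
\end{proof}

Suppose for the moment that $\G$ is strongly connected. Choose $p>0$ with $p^TL_\G=0$ and put $c_{ij}=p_ia_{ij}$. These weights are balanced: $\sum_jc_{ij}=\sum_jc_{ji}$ for each $i$. Let $r_{ab}$ be the effective resistance for the conductances $(c_{ij}+c_{ji})/2$.

\begin{lemma}\label{lem:resolvent}
Let $\G$ be strongly connected, let $\omega>0$, and put $R=(\ii\omega I+L_\G)^{-1}$ and $Q=1+\sqrt{2(N-1)}$. For all nodes $a\ne b$ and $l$,
\[
|R_{al}-R_{bl}|\le Q\,r_{ab}\,p_l .
\]
\end{lemma}

\begin{proof}
Put $u_l=(R_{al}-R_{bl})/p_l$. The identity $R(\ii\omega I+L_\G)=I$ and the balance relation give
\begin{equation}\label{eq:dual}
(D_\omega u)_l:=\ii\omega p_lu_l+\sum_jc_{jl}(u_l-u_j)=\mathbf 1_{\{l=a\}}-\mathbf 1_{\{l=b\}} .
\end{equation}
Multiply by the conjugate of $u_l$, sum over $l$ and take real parts. Using balance again, we get $\frac12\sum_{j,l}c_{jl}|u_l-u_j|^2=\re(u_a-u_b)$. Dirichlet's principle then yields
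\begin{equation}\label{eq:diff}
|u_a-u_b|\le r_{ab}.
\end{equation}
It remains to show that $|u_l|\le Q|u_a-u_b|$ for every $l$.

Let $X_t$ jump from $l$ to $j$ at rate $c_{jl}/p_l$, and let $\tau$ be its hitting time of $\{a,b\}$. For $o\in\{a,b\}$ put $h_o^\omega(l)=\Ex_l[e^{-\ii\omega\tau};X_\tau=o]$. Then $D_\omega h_o^\omega$ vanishes outside $\{a,b\}$. So does $D_\omega u$, and optional stopping applied to $e^{-\ii\omega t}u_{X_t}$ gives $u=u_ah_a^\omega+u_bh_b^\omega$. In particular,
\begin{equation}\label{eq:max}
|u_l|\le\max(|u_a|,|u_b|).
\end{equation}
Define $Y_o=(D_\omega h_o^\omega)_a+(D_\omega h_o^\omega)_b$ and $Y=Y_a+Y_b$. Adding the equations \eqref{eq:dual} at $a$ and at $b$ gives $u_aY_a+u_bY_b=0$, and hence
\begin{equation}\label{eq:ratio}
u_aY=(u_a-u_b)Y_b,\qquad u_bY=(u_b-u_a)Y_a .
\end{equation}

By balance, the entries of $D_0h_o^0$ sum to zero. They vanish outside $\{a,b\}$, so $(D_0h_o^0)_a+(D_0h_o^0)_b=0$. Subtracting this from the definition of $Y_o$, we obtain
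\begin{equation}\label{eq:Y}
Y_o=\ii\omega p_o+\int_{\{X_\tau=o\}}(1-e^{-\ii\omega\tau})\,d\mathbb M,
\qquad \mathbb M=\sum_j(c_{ja}+c_{jb})\mathbb P_j ,
\end{equation}
where $\mathbb P_j$ is the law of the chain started at $j$. Thus
\[
0\le\re Y_o\le\re Y=\int(1-\cos\omega\tau)\,d\mathbb M .
\]
The imaginary part $\sin\omega\tau$ of the integrand in \eqref{eq:Y} can be negative only if $\omega\tau>\pi$. Hence $\im Y_o\ge\omega p_o-S$, where $S=\int_{\{\omega\tau>\pi\}}|\sin\omega\tau|\,d\mathbb M$. Apply the Cauchy--Schwarz inequality, Lemma~\ref{lem:clock} with $n=N-2$, and $\sin^2\vartheta\le2(1-\cos\vartheta)$. This gives
\[
S^2\le\mathbb M(\omega\tau>\pi)\int\sin^2\omega\tau\,d\mathbb M\le2(N-1)(\re Y)^2 .
\]
Both $\im Y_a$ and $\im Y_b$ are at least $-S$, and their sum is $\im Y$. So $|\im Y_o|\le|\im Y|+S$, and therefore $|Y_o|\le|Y|+S\le Q|Y|$. Also $Y\ne0$, because $\re Y=0$ forces $S=0$ and then $\im Y>0$. The claim now follows from \eqref{eq:diff}, \eqref{eq:max} and \eqref{eq:ratio}.
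\end{proof}

\begin{theorem}\label{thm:gain}
Every quasi-strongly connected digraph $\G$ of order $N$, with arbitrary positive weights, satisfies
\[
\gamma(\G)\le2(N-1)\bigl(1+\sqrt{2(N-1)}\bigr)<\frac{5}{\sqrt2}\,N^{3/2}.
\]
\end{theorem}

\begin{proof}
First let $\G$ be strongly connected. For $e_k=(j,i)$ write $r_k=r_{ij}$ and $c_k=p_iw_k$. If $e_k=(a,b)$ and $e_{k'}$ ends at $l$, then \eqref{eq:Phi} gives $\Phi_{kk'}(\ii\omega)=-w_{k'}(R_{al}-R_{bl})$. By Lemma~\ref{lem:resolvent},
\[
\K_{kk'}\le Q\,r_k\,c_{k'} .
\]
The matrix on the right has rank one. Its spectral radius is $Q\sum_kr_kc_k$, which equals $2(N-1)Q$ by Foster's theorem in \eqref{eq:electric}. The spectral radius is monotone on nonnegative matrices, so $\gamma(\G)\le2(N-1)Q$.

In the general case, add $\varepsilon>0$ to every $a_{ij}$ with $i\ne j$. The new graph is strongly connected. For two original edges and a fixed $\omega>0$, the entry of its transfer matrix tends to $\Phi_{kk'}(\ii\omega)$ as $\varepsilon\to0$. Hence, for each $0<\vartheta<1$ and all small $\varepsilon$, its gain matrix has a principal submatrix that is at least $\vartheta\K$. This gives $\vartheta\gamma(\G)\le2(N-1)Q$, and we let $\vartheta\to1$.

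The last inequality follows from $2\sqrt2(N-1)Q<2\sqrt2N+4(N-1)\sqrt N$ and $2\sqrt2N\le N^{3/2}+2\sqrt N$.
\end{proof}

\subsection{Main Result and Stability Analysis}

\begin{theorem}\label{thm:main}
Let $\G$ be quasi-strongly connected and let $\sqrt2\,\delta\,\gamma(\G)<1$. This holds, whatever the weights, if
\[
\delta\le\frac1{5N^{3/2}} .
\]
Then there is $\kappa_0=\kappa_0(\G,\delta)$ such that, whenever $\beta^2/\alpha\ge\kappa_0$, every solution of the closed loop with protocol \eqref{eq:protocol} that satisfies \eqref{eq:E} reaches edge agreement. Under \eqref{eq:P} the convergence is exponential.
\end{theorem}

\begin{proof}
Rescale time so that $\alpha=\beta=\kappa$. Under \eqref{eq:E} take $\lambda=0$, and under \eqref{eq:P} take a small $\lambda$ with $0<\lambda<\min(\nu,1/2)$. Put
\[
\tilde x=e^{\lambda t}x_e,\quad \tilde v=e^{\lambda t}v_e,\quad s=\tilde x+\tilde v,\quad
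\zeta=e^{\lambda t}(\hat x_e-x_e+\hat v_e-v_e).
\]
By \eqref{eq:edge},
\begin{equation}\label{eq:s}
\dot{\tilde x}=\tilde v+\lambda\tilde x,\qquad
\dot s=-\kappa L_e(s+\zeta)+\tilde v+\lambda s .
\end{equation}
For a vector signal $y$, let $[y]$ be the vector of the norms $\|y_k\|_t$. Below, $O(1)$ denotes terms that are bounded uniformly in $t$. They may depend on the solution.

The vectors $s(0)$ and $\tilde v+\lambda s$ lie in the cut space. Let $\Pi$ be the orthogonal projection onto it. By Lemma~\ref{lem:cut}, $(zI+L_e)^{-1}\Pi$ is stable; let $\K'$ be the matrix of the $H_\infty$ norms of its entries. Regard $\zeta$ and $\tilde v+\lambda s$ as inputs in the second equation of \eqref{eq:s}. The transfer matrix from $\zeta$ to $s$ is $-\Phi(z/\kappa)$. Causality and Plancherel's theorem give
\begin{equation}\label{eq:loop}
[s]\le\K[\zeta]+\kappa^{-1}\K'\bigl([\tilde v]+\lambda[s]\bigr)+O(1).
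\end{equation}
The first equation of \eqref{eq:s} gives $2\int_0^t\tilde x_k\tilde v_k\ge-\tilde x_k(0)^2-2\lambda\|\tilde x_k\|_t^2$. Expanding $\|s_k\|_t^2$, we find
\[
(1-2\lambda)\bigl(\|\tilde x_k\|_t^2+\|\tilde v_k\|_t^2\bigr)\le\|s_k\|_t^2+\tilde x_k(0)^2 .
\]
Put $c_\lambda=\sqrt{2/(1-2\lambda)}$. This inequality and the accuracy assumption imply
\begin{equation}\label{eq:local}
[\tilde x]+[\tilde v]\le c_\lambda[s]+O(1),\qquad [\zeta]\le\delta c_\lambda[s]+O(1).
\end{equation}
Substituting into \eqref{eq:loop}, we obtain
\[
[s]\le J[s]+O(1),\qquad J=\delta c_\lambda\K+\kappa^{-1}(c_\lambda+\lambda)\K' .
\]
As $\lambda\to0$ and $\kappa\to\infty$, $\rho(J)$ tends to $\sqrt2\,\delta\gamma(\G)<1$. So there are $\lambda_0,\kappa_0>0$, depending only on $\G$ and $\delta$, such that $\rho(J)<1$ for $\lambda\le\lambda_0$ and $\kappa\ge\kappa_0$. Then $(I-J)^{-1}\ge0$, and $[s]=O(1)$.

By \eqref{eq:local}, the signals $\tilde x,\tilde v,\zeta$ belong to $L^2[0,\infty)$. By \eqref{eq:s}, so do the derivatives of $\tilde x$ and $\tilde v$. Hence $e^{\lambda t}x_e(t)\to0$ and $e^{\lambda t}v_e(t)\to0$.
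\end{proof}

We now realize this accuracy with finitely many levels. For an integer $M\ge2$, let $q_\mu(y)=\mu(\lfloor y/\mu\rfloor+\frac12)$, clipped to the values $\pm(3M-\frac12)\mu$. This is the dynamic uniform quantizer of \cite{zeng}, with $6M$ levels. Each channel has its own zooming variable $\mu$, governed by a local version of the strategy of \cite{liberzon}.

\emph{Capture.} Initially $\mu(t)=e^{t^2}$, and the controller uses $\hat y=0$. This stage ends at the first time when $|y|\le2M\mu$. From then on $\hat y=q_\mu(y)$, and $\mu$ is piecewise constant.

\emph{Zooming out.} When $|y|\ge(3M-1)\mu$, the variable $\mu$ is doubled.

\emph{Zooming in.} When $|y|\le M\mu$ and $\mu\ge e^{-t}$, the variable $\mu$ is halved.

All these thresholds on $|y|$ are boundaries of quantization cells, so each channel detects its events from its own quantizer. Between events, solutions are understood in the sense of Filippov.

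\begin{theorem}\label{thm:zoom}
Let $\G$ be quasi-strongly connected, with arbitrary positive weights, and let $M=\lceil\frac52N^{3/2}\rceil$. Thus each quantizer has fewer than $15N^{3/2}+6$ levels. If $\beta^2/\alpha$ is sufficiently large, depending on $\G$, then from every initial state the hybrid closed loop has finitely many events on each bounded interval and reaches edge agreement exponentially.
\end{theorem}

\begin{proof}
A captured channel never saturates, so its error is at most $\mu/2$. Between events it satisfies $|y|>M\mu$ or $\mu<e^{-t}$. Hence
\begin{equation}\label{eq:zoomerr}
|\hat y-y|\le\frac{|y|}{2M}+\frac{e^{-t}}2 .
\end{equation}
Before and after capture we therefore have $|\hat y|\le2|y|+1$. So the state grows at most exponentially and is Lipschitz on bounded intervals.

We always have $\mu\ge e^{-t}/2$. Just after any event of a channel, $|y|\le2M\mu$. Before a doubling, $|y|$ must therefore have grown by at least $(M-1)\mu\ge e^{-t}/2$ since the previous event of that channel. Hence a bounded interval contains finitely many doublings. The lower bound on $\mu$ then allows only finitely many halvings, and solutions exist for all time.

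Since $e^{t^2}$ outgrows the state, all channels are captured in finite time. The errors before that time are bounded. Together with \eqref{eq:zoomerr}, this gives \eqref{eq:P} with $\nu=1$ and $\delta=1/(2M)\le1/(5N^{3/2})$. Theorem~\ref{thm:main} applies.
\end{proof}

The graph entered the proof of Theorem~\ref{thm:main} only through \eqref{eq:loop}, so the argument extends to other agents. In the next statement, a channel is a vector $\xi_{e,k}=\xi_j-\xi_i$, where $e_k=(j,i)$.

\begin{theorem}\label{thm:linear}
Consider agents $\dot\xi_i=A\xi_i+Bu_i$, where $(A,B)$ is stabilizable and, without loss of generality, $B$ has full column rank. There are a matrix $F$ and a constant $c_*>0$, depending only on $(A,B)$, with the following property. For every quasi-strongly connected $\G$ and all sufficiently large $\kappa$, depending on $\G$, the protocol
\[
u_i=\kappa F\sum_{k:\,e_k=(j,i)}w_k\,\hat\xi_{e,k}
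\]
gives $\xi_e(t)\to0$ for every solution satisfying \eqref{eq:E} with $\delta\le c_*N^{-3/2}$. Under \eqref{eq:P} the convergence is exponential.
\end{theorem}

\begin{proof}
Choose coordinates in which $B=[\,0\ \ I\,]^T$, and partition $A$ accordingly. By the Hautus test, $(A_{11},A_{12})$ is stabilizable. Choose $F_1$ such that $A_{11}-A_{12}F_1$ is Hurwitz, and put $F=[\,F_1\ \ I\,]$.

Take $\lambda$ as in the proof of Theorem~\ref{thm:main}. Put $\tilde\xi_k=e^{\lambda t}\xi_{e,k}$, $s_k=F\tilde\xi_k$ and $\zeta_k=e^{\lambda t}F(\hat\xi_{e,k}-\xi_{e,k})$. The first block of $\tilde\xi_k$ has system matrix $A_{11}-A_{12}F_1+\lambda I$ and input $A_{12}s_k$. Hence $[\tilde\xi]\le c[s]+O(1)$ for all small $\lambda$, where $c$ depends only on $(A,B)$. Since $FB=I$,
\[
\dot s=-\kappa(L_e\otimes I)(s+\zeta)+\bigl(I\otimes F(A+\lambda I)\bigr)\tilde\xi .
\]
As in \eqref{eq:loop}, we get $[s]\le J[s]+O(1)$ with
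\[
J=\delta c\|F\|\K+\kappa^{-1}c\|F(A+\lambda I)\|\K' .
\]
Take $c_*=1/(4c\|F\|)$. By Theorem~\ref{thm:gain}, $\rho(J)<1$ for large $\kappa$, and the proof ends as before.
\end{proof}

\subsection{Optimality of the Exponent}

Theorem~\ref{thm:gain} has a factor $\sqrt N$ that comes from resonance and a factor $N$ that comes from summing over the edges. The next construction attains both. A cycle provides the resonance, and a chain of fast agents inserted in the cycle accumulates small relative errors.

\begin{theorem}\label{thm:sharp}
For every sufficiently large $N$ there is a quasi-strongly connected weighted digraph $\G_N$ of order $N$, in which each agent measures at most two others, such that
\[
\delta_E(\G_N)\le400\,N^{-3/2},\qquad \delta_P(\G_N)\le540\,N^{-3/2}\ln N .
\]
The second bound holds even if $C=0$ is required in \eqref{eq:P}.
\end{theorem}

\begin{proof}
\emph{The graph.} Let $n=\lfloor(N-4)/2\rfloor$. Take agents $0,1,\dots,n$ and $1',\dots,n'$, and let $0'$ be another name for agent $n$.
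\begin{itemize}
\item For $1\le k\le n$, agent $k$ measures agent $k-1$ with weight $1$.
\item For $1\le l\le n$, agent $l'$ measures agents $(l-1)'$ and $0$, each with a large weight $\Lambda$.
\item Agent $0$ measures agent $n'$ with weight $2^n/\sqrt n$.
\end{itemize}
We first construct a periodic solution on these agents for every large $\kappa$. Errors will occur only on the edges $((l-1)',l')$. The remaining agents will be used to exclude the other values of $\kappa$.

\emph{Periodic motions.} Rescale time so that $\beta=1$ and $\alpha=\varepsilon=1/\kappa$. Put $T=n+\sqrt n$. A bar denotes the mean of a $T$-periodic function. On smooth $T$-periodic functions, define the Fourier multipliers
\[
\mathsf P_\varepsilon=\frac{\varepsilon}{z+\varepsilon},\qquad
\mathsf F_\varepsilon=\frac{z+\varepsilon}{z^2+z+\varepsilon},\qquad z\in\frac{2\pi\ii}{T}\mathbb Z .
\]
Any such function $s_i$ determines a periodic motion with $\dot x_i=v_i$ and $\varepsilon x_i+v_i=s_i$, namely
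\[
\varepsilon x_i=\mathsf P_\varepsilon s_i,\qquad v_i=s_i-\mathsf P_\varepsilon s_i .
\]
The error-free equation $\dot v_k=s_{k-1}-s_k$ of agent $k$ is equivalent to $s_k=\mathsf F_\varepsilon s_{k-1}$.

Fix $H\in\{1,\,2\ln n\}$ and put
\[
\varphi(t)=\sinh\Bigl(H\sin\frac{2\pi t}T\Bigr),\quad
\psi(t)=\cosh\Bigl(H\sin\frac{2\pi t}T\Bigr),\quad
\eta=\frac{10H}{n^{3/2}} .
\]
Since $\bar\varphi=0$, there is a periodic $s_0$ with $\sqrt n\,\dot s_0=\varphi$. Define
\begin{gather*}
s_k=\mathsf F_\varepsilon^{\,k}s_0,\qquad d_0=s_n-s_0,\qquad d_n=\sqrt n\,\dot v_0,\\
d_l=d_0+\frac ln(d_n-d_0)+\eta\psi\quad(0<l<n),\\
s_{l'}=s_0+2^{-l}d_l\quad(0\le l\le n).
\end{gather*}
Then agents $0,1,\dots,n$ satisfy their equations without error.

Put $g_l=2d_{l-1}-d_l$. On the edge $((l-1)',l')$, the relative position multiplied by $\varepsilon$ is $2^{-l}\mathsf P_\varepsilon g_l$, and the relative velocity is $2^{-l}(g_l-\mathsf P_\varepsilon g_l)$. The error-free input of agent $l'$ is $2^{1-l}\Lambda(d_{l-1}-d_l)$. So this agent satisfies its equation if $\varepsilon$ times the position error plus the velocity error on that edge equals $2^{-l}\zeta_l$, where
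\[
\zeta_l=2(d_l-d_{l-1})+2^l\dot v_{l'}/\Lambda .
\]
We may split this error between the two channels in proportion to $|\mathsf P_\varepsilon g_l|$ and $|g_l-\mathsf P_\varepsilon g_l|$. Then \eqref{eq:P} holds with $C=0$, provided that
\begin{equation}\label{eq:needP}
|\zeta_l|<\delta\bigl(|\mathsf P_\varepsilon g_l|+|g_l-\mathsf P_\varepsilon g_l|\bigr)\quad\text{for all }t\text{ and }l .
\end{equation}
Alternatively, we may put the whole error on the velocity channel. By periodicity, \eqref{eq:E} then holds provided that
\begin{equation}\label{eq:needE}
\|\zeta_l\|_T<\delta\,\|g_l-\mathsf P_\varepsilon g_l\|_T\quad\text{for all }l .
\end{equation}

For fixed $n$, both multipliers are bounded uniformly in $z$ and in $\varepsilon\le1$. As $\varepsilon\to0$, they converge at each $z$ to $\mathsf P_0$ and $\mathsf F_0$, where $\mathsf P_0s=\bar s$ and $\mathsf F_0=1/(z+1)$. The Fourier coefficients of $s_0$ and $\psi$ decay rapidly. Hence the functions $s_i$, $v_i$, $d_l$, $g_l$ and $\mathsf P_\varepsilon g_l$ converge uniformly, together with their derivatives. None of them depends on $\Lambda$. Since \eqref{eq:needP} and \eqref{eq:needE} are strict, it suffices to verify them for $\varepsilon=0$ and $1/\Lambda=0$. They then hold for one finite $\Lambda$ and all $\kappa\ge\kappa_1$, for some $\kappa_1$.

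\emph{Estimates in the limit.} Now $d_n=\varphi$ and $\bar d_0=\bar d_n=0$. Moreover $s_n(t)=\Ex\,s_0(t-\Gamma)$, where $\Gamma$ is a sum of $n$ independent exponential variables of mean one. The variable $\chi=T-\Gamma$ satisfies $\Ex\chi=\sqrt n$ and $\Ex\chi^2=2n$. By periodicity,
\[
d_0(t)-\varphi(t)=\frac1{\sqrt n}\,\Ex\int_0^\chi\bigl(\varphi(t+\sigma)-\varphi(t)\bigr)\,d\sigma .
\]
Put $\ell=2\pi H/T$. The inequality $|\sinh(a+h)-\sinh a|\le|h|e^{|h|}\cosh a$ gives
\[
|d_0-\varphi|\le\frac{\ell\,\psi}{2\sqrt n}\,\Ex\bigl[\chi^2e^{\ell|\chi|}\bigr].
\]
For $n\ge4$ we have $\Ex\,e^{\pm(\Gamma-n)/\sqrt n}=e^{\mp\sqrt n}(1\mp n^{-1/2})^{-n}\le e$. So $\Ex\,e^{|\chi|/\sqrt n}$ is bounded uniformly in $n$. Since $\ell\sqrt n\to0$, it follows that $\Ex[\chi^2e^{\ell|\chi|}]=(2+o(1))n\le3n$ for large $n$. Therefore
\[
|d_0-\varphi|\le\frac{3\pi H}{\sqrt n}\,\psi\le n\eta\,\psi .
\]
The definition of $d_l$ now gives $|d_l-d_{l-1}|\le2\eta\psi$ and $|d_l-\varphi|\le n\eta\psi$ for all $l$. Also $\bar d_l=\eta\bar\psi$ for $0<l<n$. Hence, for large $n$ and $1\le l\le n$,
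\begin{equation}\label{eq:est}
|\zeta_l|\le4\eta\psi,\qquad |g_l-\varphi|\le3n\eta\psi\le\frac{\psi}{10},\qquad |\bar g_l|\ge\eta\bar\psi .
\end{equation}

\emph{Energy accuracy.} Take $H=1$. Then $\psi<1.55$ and $\|\varphi\|_T\ge\sqrt{T/2}$. Removing the mean does not increase $\|\cdot\|_T$, so \eqref{eq:est} gives
\[
\|g_l-\bar g_l\|_T\ge\|\varphi\|_T-\|g_l-\varphi\|_T>\tfrac12\sqrt T,\qquad \|\zeta_l\|_T\le6.2\,\eta\sqrt T .
\]
Thus \eqref{eq:needE} holds with $\delta=13\eta=130\,n^{-3/2}$.

\emph{Pointwise accuracy.} Take $H=2\ln n$. We have $|\sin(2\pi t/T)|\ge\sqrt3/2$ during one third of each period. Hence $\bar\psi\ge n^{\sqrt3}/6$, and $|\bar g_l|\ge\eta\bar\psi\ge1$. So the function $\Sigma_l=|\bar g_l|+|g_l-\bar g_l|$ is at least $\max(1,|g_l|)$. By \eqref{eq:est},
\[
\psi\le1+|\varphi|\le2\Sigma_l+\psi/10 .
\]
It follows that $|\zeta_l|\le4\eta\psi<9\eta\Sigma_l$. Thus \eqref{eq:needP} holds with $\delta=9\eta=180\,n^{-3/2}\ln n$.

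Fix $\Lambda$ and $\kappa_1$ that serve for both values of $H$. For each $\kappa\ge\kappa_1$ we have obtained periodic solutions of the stated accuracies. Their edge states are not identically zero, so they do not reach edge agreement.

\emph{The remaining gains.} Add three agents that form a directed cycle. Each of them measures its predecessor and agent $0$, with weight $w=3/(70\kappa_1)$. If $N$ is odd, add one more agent that measures agent $0$. This completes $\G_N$. The new agents do not influence the old ones, so the failure for $\kappa\ge\kappa_1$ persists. The Laplacian now has the eigenvalue $\lambda=w(5+\ii\sqrt3)/2$, for which
\[
\frac{(\im\lambda)^2}{|\lambda|^2\re\lambda}=\frac3{70w}=\kappa_1 .
\]
By Lemma~\ref{lem:yu}, agreement fails for $\kappa\le\kappa_1$ even with exact readings. Finally, $n^{-3/2}\le3N^{-3/2}$ for large $N$, which gives the stated constants.
\end{proof}

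\begin{remark}
Theorem~\ref{thm:main} gives $\delta_E(\G)\ge1/(\sqrt2\gamma(\G))$. Hence $\gamma(\G_N)\ge N^{3/2}/(400\sqrt2)$, and Theorem~\ref{thm:gain} is sharp up to a constant factor.
\end{remark}

\begin{remark}
Uncoordinated zooming can produce any small relative error. Let $y\ne0$ and $|\vartheta|<1/(4M)$, and take $\mu=(1+\vartheta)|y|/(2M-\frac12)$. Then $2M-1<|y|/\mu<2M$ and $q_\mu(y)=(1+\vartheta)y$. By Theorem~\ref{thm:sharp}, a guarantee for all weights and all measurable zooming signals that keep nonzero values of $|y|/\mu$ in $[M,3M-1]$ needs $\Omega(N^{3/2}/\ln N)$ levels. We do not claim that the particular rule of Theorem~\ref{thm:zoom} fails with fewer levels.
\end{remark}

\section{Example}\label{sec:example}

Consider agents $1,\dots,N$, where $N\ge3$ and all weights equal one. Each agent $i\ge2$ measures agent $i-1$, and agents $2,\dots,N-1$ also measure agent $N$. Suppose that the position reading of agent $N$ has a constant error $\epsilon$, and that all other readings are exact. At the equilibrium, $x_N-x_{N-1}=\epsilon$ and $x_N-x_{i-1}=2(x_N-x_i)$ for $2\le i\le N-1$. Hence
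\[
x_2-x_1=2^{N-3}\epsilon .
\]
The edge $(1,2)$ belongs to every directed spanning tree.

In the notation of \cite{zeng,zengstatic}, both earlier conditions rest on the estimate
\[
\dot V\le-\lambda_{\min}(\mathcal Q)|z_{\mathcal T}|^2+2\|\mathcal P\mathcal L_{\mathcal T1}\|\,|z_{\mathcal T}|\,|\omega| ,
\]
where $z_{\mathcal T}$ is the state on the spanning tree and $\omega$ is the error vector. At the above equilibrium $\dot V=0$, so $2\|\mathcal P\mathcal L_{\mathcal T1}\|/\lambda_{\min}(\mathcal Q)\ge2^{N-3}$ for all admissible gains. Consequently, Theorem~1 of \cite{zeng} requires a ratio of quantization range to step size above $2^{N-3}$. Theorem~6 of \cite{zengstatic} requires a relative accuracy below $2^{3-N}$.

For $N=100$, the former condition asks for more than $2^{97}$ levels. Theorem~\ref{thm:zoom} uses $15000$ levels, that is, $14$ bits per reading. The same quantizer serves for every other quasi-strongly connected weighted digraph on $100$ agents, with the damping chosen for the graph.

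\section{Conclusion}

We studied the precision required by the second-order protocol \eqref{eq:protocol} on quasi-strongly connected digraphs, when the two gains may be tuned to the graph. With the infima taken over all such weighted digraphs of order $N$, Theorems~\ref{thm:main} and~\ref{thm:sharp} give, for large $N$,
\[
\frac1{5N^{3/2}}\le\inf_\G\delta_E(\G)\le\frac{400}{N^{3/2}},\qquad
\frac1{5N^{3/2}}\le\inf_\G\delta_P(\G)\le\frac{540\ln N}{N^{3/2}} .
\]
Locally zoomed uniform quantizers achieve the sufficient accuracy with $\frac32\log_2N+O(1)$ bits per reading. Two questions remain open. One is whether a logarithmic factor is really present in the pointwise case. The other is the worst-case order for unit weights, since the graphs $\G_N$ have very unequal weights.

\end{document}
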